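\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Prel}{P^{\mathrm{rel}}}
\newcommand{\Drel}{D^{\mathrm{rel}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{On Two Counterexamples in Monge--Kantorovich Duality\\ and a Stopped Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This note gives short proofs of the two main results of Beiglb\"ock, L\'eonard and Schachermayer \cite{BLS}. Both are examples of transport problems in which mass may move only along the orbits of an irrational rotation. In the first, every dual optimizer has a non-zero purely finitely additive part. In the second, a duality gap survives a natural relaxation of the dual constraint. We derive both from one construction, which works for \emph{every} irrational angle.

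Section 2 is elementary and concerns maps which move each point a bounded number of steps along its orbit. Its main point is that swapping two short adjacent intervals is a fair bet: the cost rises by one on one interval and falls by one on the other. The section ends with the definitions from duality theory and an account of earlier work.

\medskip

Section 3 proves \cite[Example 3.1]{BLS}. We repeat the bet on finer and finer intervals, and each point stops playing as soon as it is one unit ahead. The gains form a martingale which has mean $0$ and converges to $1$. The unit of mass lost in the limit is the singular part of the dual optimizer. This argument replaces the special angle built from a sequence of primes, the oscillation estimates, the bookkeeping of good and singular intervals and the $L^1$-corrections of the potentials in \cite{BLS}. The resulting cost takes only the values $0,1,2,\infty$.

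\medskip

Section 4 proves \cite[Propositions 4.1 and 4.3]{BLS} by changing the stopping rule. No duality theorem or compactness argument is needed, and the gap turns out to be exactly $1$.

\section{The bounded case}\label{s2}

Let $X=Y=[0,1)$ and let $\mu=\nu$ be Lebesgue measure. Fix an irrational $\alpha\in(0,1)$ and put
\[
Tx=x+\alpha \pmod 1,\qquad f=\I_{[0,1/2)}-\I_{[1/2,1)},
\]
with $f$ extended periodically. For $k\in\Z$ define
\begin{equation}\label{rho}
\rho(x,T^kx)=\sum_{i=0}^{k-1}f(T^ix),\qquad\text{where }\ \sum_{i=0}^{k-1}:=-\sum_{i=k}^{-1}\ \text{ for }k<0 .
\end{equation}
Then $\rho(x,z)=\rho(x,y)+\rho(y,z)$ for $x,y,z$ in one orbit. Let $h(x,y)=1+\rho(x,y)$ if $x$ and $y$ lie in one orbit, and $h(x,y)=\infty$ otherwise. This is the function $h$ of \cite{BLS}.\footnote{The convention for $k<0$ is misprinted in \cite{BLS}. The proof there requires \eqref{rho}, and so does the statement: if $\phi_n(x)+\psi_n(y)\to h(x,y)$ a.e.\ on the graphs of $\id$ and $T$, then by telescoping the limit on the graph of $T^k$ is $1+\rho$.}

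A \emph{partition} will be a finite partition of $[0,1)$ into intervals $[a,b)$, and a \emph{step function} is a function constant on the intervals of some partition. An \emph{exchange} is a bijection of $[0,1)$ of the form $Vx=T^{k(x)}x$, where $k$ is an integer-valued step function. Exchanges preserve $\mu$ and are closed under composition. If $V$ is an exchange and $u$ a step function, then $u\circ V$ and
\[
\rho_V(x):=\rho(x,Vx)
\]
are step functions.

We need one classical arithmetic fact, whose proof we include.

\begin{lemma}\label{odd}
There are arbitrarily large integers $q$ such that $\theta=q\alpha-p$ satisfies $0<|\theta|<\frac1{2q}$ for some $p\in\Z$, and $\rho(x,T^qx)\in\{-1,1\}$ for all $x$.
\end{lemma}

\begin{proof}
Start from $\frac01<\alpha<\frac11$. Given $\frac ab<\alpha<\frac{a'}{b'}$, replace one endpoint by $\frac{a+a'}{b+b'}$ so that $\alpha$ remains enclosed, and repeat. The relation $a'b-ab'=1$ persists. Hence the fractions are reduced, $b$ and $b'$ are never both even, and the length $\frac1{bb'}$ of the interval tends to zero. As $\alpha$ is irrational, each endpoint is replaced infinitely often, so $b,b'\to\infty$. After an even denominator has been replaced, both are odd. Thus both are odd infinitely often. At each such stage, since $\frac1{bb'}\le\frac1{2b^2}+\frac1{2b'^2}$, one endpoint $\frac pq$ satisfies $|\alpha-\frac pq|<\frac1{2q^2}$.

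For such $\frac pq$ let $F(t)=\sum_{i=0}^{q-1}f(t+ip/q)$. A half-open half circle contains $(q\pm1)/2$ vertices of a regular $q$-gon, so $F$ takes only the values $\pm1$. The $i$-th summand jumps on the set $-ip/q+\frac12\Z$. As $q$ is prime to $2p$, these sets are disjoint subsets of $\frac1{2q}\Z$. Hence all summands, except possibly the one with a single index $j$, are constant on the closed interval between $x$ and $x+\theta$. Therefore
\[
\rho(x,T^qx)=\sum_{i=0}^{q-1}f\Big(x+\frac{i\theta}q+\frac{ip}q\Big)=F\Big(x+\frac{j\theta}q\Big)=\pm1 .\qedhere
\]
\end{proof}

Call a step function $u$ an \emph{$\eps$-potential} for an exchange $V$ if
\[
|u\circ V-u-\rho_V|\le\eps\quad\text{everywhere.}
\]
By telescoping, an $\eps$-potential for $T$ is a $|k|\eps$-potential for $T^k$, for each $k\in\Z$.

\begin{lemma}\label{pot}
For each $\eps>0$, any finitely many exchanges have a common $\eps$-potential. In particular, $\int\rho_V\,d\mu=0$ for every exchange $V$.
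\end{lemma}

\begin{proof}
For $q$ as in Lemma \ref{odd} put $u(x)=-\frac1q\sum_{k=0}^{q-1}\rho(x,T^kx)$. Then
\[
u(Tx)-u(x)=-\frac1q\sum_{k=0}^{q-1}\big(f(T^kx)-f(x)\big)=f(x)-\frac1q\,\rho(x,T^qx),
\]
so $u$ is a $\frac1q$-potential for $T$. The given exchanges involve only finitely many powers of $T$, so it suffices to take $q$ large. The last assertion follows because $\int(u\circ V-u)\,d\mu=0$.
\end{proof}

The next lemma is the fair bet.

\begin{lemma}\label{bet}
Let $\cP$ be a partition and $B$ a union of some of its intervals. There is an exchange $R$ with the following properties.
\begin{enumerate}
\item $R(I)=I$ and $\int_I\rho_R\,d\mu=0$, for each $I\in\cP$.
\item The set $\{x:Rx\ne x\}$ is contained in $B$ and has measure at least $\mu(B)/2$. On this set $|\rho_R|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $q$ and $\theta$ from Lemma \ref{odd} such that all intervals of $\cP$ are longer than $2|\theta|$. Into each $I\in\cP$ with $I\subseteq B$ pack as many disjoint intervals of length $2|\theta|$ as possible. They cover at least half of $I$. Let $R$ swap the two halves of each of them by translation, and fix all other points. A point which moves goes to $T^{\pm q}x$, and (ii) follows. Since $R$ is an involution, $\rho_R\circ R=-\rho_R$, which gives (i).
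\end{proof}

\bigskip

We turn to duality. Let $\Pi(\mu,\nu)$ be the set of transport plans, and write $\langle c,\gamma\rangle=\int c\,d\gamma$ and $(\phi\oplus\psi)(x,y)=\phi(x)+\psi(y)$. For a Borel cost $c:X\times Y\to[0,\infty]$ the primal and dual values are
\[
P=\inf_{\gamma\in\Pi(\mu,\nu)}\langle c,\gamma\rangle,\qquad
D=\sup\Big\{\int\phi\,d\mu+\int\psi\,d\nu:\ \phi,\psi\text{ integrable},\ \phi\oplus\psi\le c\Big\}.
\]
Kellerer \cite{Kel} proved $P=D$ for costs which are lower semi-continuous or bounded. Beiglb\"ock and Schachermayer \cite{BS} obtained duality, together with measurable dual optimizers, for $\mu\otimes\nu$-a.s.\ finite costs. They also showed, by varying an example of Ambrosio and Pratelli \cite{AP}, that no measurable optimizers exist for the cost equal to $h$ on the graphs of $\id$ and $T$ and to $\infty$ elsewhere.

Attainment is restored in \cite{BLSb} by enlarging the dual space. Fix a plan $\pi$ of finite cost, and identify $L^\infty(\pi)$ with the signed measures having a bounded density with respect to $\pi$. Let $E$ be the closure in $L^1(\pi)$ of $\{\phi\oplus\psi:\phi\in L^1(\mu),\ \psi\in L^1(\nu)\}$. Its bidual $E^{**}$ is the weak-star closure of $E$ in $L^1(\pi)^{**}=L^\infty(\pi)^*$. Consequently
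\begin{equation}\label{marg}
\langle g,\sigma\rangle=\langle g,\sigma'\rangle\quad\text{if $g\in E^{**}$ and $\sigma,\sigma'\in L^\infty(\pi)$ have the same marginals.}
\end{equation}
A \emph{dual optimizer} is a maximizer of $\langle g,\pi\rangle$ over all $g\in E^{**}$ with $g\le c$. By the theorem of Yosida and Hewitt \cite{YH}, each $g\in L^\infty(\pi)^*$ splits uniquely as $g=g^r+g^s$, with $g^r\in L^1(\pi)$ and $g^s$ singular, i.e.\ purely finitely additive. The splitting is linear, and both parts are non-negative if $g$ is.

Dual optimizers always exist by \cite[Theorem 3.1]{BLSb}. That result is quoted as Theorem 2.2 in \cite{BLS}, and we shall not use it. What \cite{BLS} proves is that their singular part cannot be avoided. We know of no other proof of this example, or of the one in Section 4.

\medskip

Several ideas below come from \cite{BLS}: the form of the two cost functions, the construction of a map by successive modifications inside the intervals on which earlier potentials are constant, and the identification of the regular part by telescoping along orbits. An $L^1$-version of Lemma \ref{pot} appears in \cite[Section 3]{BLSb}, and the averaging in its proof is standard in ergodic theory. Odd denominators as in Lemma \ref{odd} are a classical tool for the skew product defined by $T$ and $f$; see Conze and Keane \cite{CK}. Maps along which a cocycle takes a prescribed value on part of each cell of a partition are familiar from essential value conditions; see e.g.\ \cite{ALV}. Our contribution is to compose such maps so that the cost performs a stopped random walk, the textbook example of a martingale which loses mass in the limit.

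\section{A dual optimizer with a singular part}\label{s3}

For $k\in\Z$ let $\Gamma_k$ be the graph of $T^k$ and $\pi_k=(\id,T^k)_\#\mu$.

\begin{example}\label{main}
For every irrational $\alpha\in(0,1)$ there is a Borel map $\tau:[0,1)\to\Z$ with the following properties. Let $Sx=T^{\tau(x)}x$, let $\Gamma_\tau$ be the graph of $S$, and put
\[
c=\begin{cases}h_+&\text{on }\Gamma_0\cup\Gamma_1\cup\Gamma_\tau,\\ \infty&\text{elsewhere.}\end{cases}
\]
\begin{enumerate}
\item $S$ is a measure preserving bijection of $[0,1)$. Thus $\pi_\tau=(\id,S)_\#\mu$ and $\pi=(\pi_0+\pi_1+\pi_\tau)/3$ are transport plans.
\item On $\Gamma_0\cup\Gamma_1\cup\Gamma_\tau$ we have $c=h\in\{0,1,2\}$. The plans $\pi_0$ and $\pi_1$ are optimal, with cost $1$, whereas $\langle c,\pi_\tau\rangle=\langle h,\pi_\tau\rangle=2$.
\item There are step functions $\phi_n,\psi_n$ such that $\phi_n\oplus\psi_n\le c$ everywhere,
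\[
\int\phi_n\,d\mu+\int\psi_n\,d\nu\to1,\qquad\text{and}\qquad\phi_n\oplus\psi_n\to h\ \text{ pointwise on }\{h<\infty\}.
\]
\item Dual optimizers exist, and each of them, $\hh=\hh^r+\hh^s$, satisfies $\hh^r=h$, $\pi$-a.s., as well as
\[
\|\hh^s\|_{L^1(\pi)^{**}}=\tfrac13\big(\langle h,\pi_\tau\rangle-1\big)=\tfrac13,\qquad\langle\hh^s,\I_{\Gamma_0}+\I_{\Gamma_1}\rangle=0 .
\]
\end{enumerate}
\end{example}

The factor $\frac13$ is the weight of $\pi_\tau$ in $\pi$. It is omitted in \cite{BLS}, where the stated value $\langle h,\pi_\tau\rangle-1$ is the norm relative to $\pi_0+\pi_1+\pi_\tau$.

The whole induction is contained in the following lemma. In this section only the case $A=\{1\}$ is needed.

\begin{lemma}\label{walk}
Let $A\subseteq\Z$ be non-empty and let $\cQ$ be a partition. There are exchanges $(S_n)_{n\ge0}$ mapping each interval of $\cQ$ onto itself, and step functions $(u_n)_{n\ge0}$, such that the following holds for $M_n=\rho_{S_n}$.
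\begin{enumerate}
\item $u_n$ is a $2^{-n}$-potential for $T$ and for $S_n$, and $u_n\circ S_m=u_n\circ S_n$ for all $m\ge n$.
\item For every $x$, the sequence $M_n(x)$ starts at $0$, has increments in $\{-1,0,1\}$, and remains constant once it is in $A$.
\item For almost every $x$, the sequence $S_nx$ is eventually constant, and the final value of $M_n(x)$ belongs to $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_0=\id$ and $\cP_{-1}=\cQ$. Given $S_n$, choose a $2^{-n}$-potential $u_n$ for $T$ and $S_n$ by Lemma \ref{pot}. Refine $\cP_{n-1}$ to a partition $\cP_n$ on whose intervals $M_n$ and $u_n\circ S_n$ are constant. Let $R_n$ be the exchange given by Lemma \ref{bet} for $\cP_n$ and $B=\{M_n\notin A\}$, and put
\[
S_{n+1}=S_n\circ R_n .
\]
For $m\ge n$ the map $R_m$ preserves each interval of $\cP_n$. It therefore preserves the intervals of $\cQ$ and leaves the functions $u_n\circ S_n$ and $M_n$ invariant. This gives (i). It also gives
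\[
M_{n+1}=\rho_{R_n}+M_n\circ R_n=M_n+\rho_{R_n},
\]
and (ii) follows.

The increment $\rho_{R_n}$ has mean zero on each interval of $\cP_n$, so $(M_n)$ is a martingale for the filtration generated by $(\cP_n)$. By (ii) it cannot pass a point of $A$, so it is bounded above or bounded below. By the martingale convergence theorem it converges almost everywhere. Its increments are integers, so for almost every $x$ and all large $n$ we have $\rho_{R_n}(x)=0$. This means $R_nx=x$, and hence $S_{n+1}x=S_nx$. Finally,
\[
\mu\{M_n\notin A\}\le2\mu\{\rho_{R_n}\ne0\}\to0,
\]
which completes the proof of (iii).
\end{proof}

\begin{proof}[Construction of Example \ref{main}]
Apply Lemma \ref{walk} with $A=\{1\}$ and the trivial partition. Then $M_n\le1$ everywhere. Let $X_0$ be the Borel set of full measure on which $S_nx$ is eventually constant and $M_n(x)$ is eventually $1$. On $X_0$ put $Sx=\lim_nS_nx$, so that $\rho(x,Sx)=1$.

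\medskip\noindent$\bullet$ \emph{Proof of (i).}
The map $S$ is injective on $X_0$ because every $S_n$ is injective. It agrees with a power of $T$ on each of countably many Borel pieces. Hence it preserves measure, and $S(X_0)$ is a Borel set of full measure. Let $N$ be the union of the orbits which are not contained in $X_0\cap S(X_0)$. This is a Borel null set, and $S$ permutes each orbit outside $N$. Setting $Sx=x$ on $N$ we obtain a measure preserving bijection of $[0,1)$, and $Sx=T^{\tau(x)}x$ defines $\tau$.

\medskip\noindent$\bullet$ \emph{Proof of (ii) and (iii).}
We have $h(x,x)=1$, $h(x,Tx)=1+f(x)$, and $h(x,Sx)=2$ for $x\notin N$. This gives the values of $c$ and the costs of the three plans. Put
\[
\phi_n=1-2^{-n}-u_n,\qquad\psi_n=u_n .
\]
As $u_n$ is a $2^{-n}$-potential for $T$, we have $\phi_n\oplus\psi_n\le c$ on $\Gamma_0\cup\Gamma_1$, and $|\phi_n\oplus\psi_n-h|\le(|k|+1)2^{-n}$ on each $\Gamma_k$. For $x\notin N$, Lemma \ref{walk}(i) gives $u_n(Sx)=u_n(S_nx)$, so that
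\begin{equation}\label{key}
\phi_n(x)+\psi_n(Sx)=1-2^{-n}+u_n(S_nx)-u_n(x)\le1+M_n(x)\le2=c(x,Sx).
\end{equation}
For $x\in N$ the point $(x,Sx)$ lies in $\Gamma_0$. Thus $\phi_n\oplus\psi_n\le c$ everywhere. Since $\int\phi_n\,d\mu+\int\psi_n\,d\nu=1-2^{-n}$, assertion (iii) holds. It follows that every plan costs at least $1$, which completes (ii).

\medskip\noindent$\bullet$ \emph{Proof of (iv).}
If $g\in E^{**}$ and $g\le c$, then $\langle g,\pi\rangle=\langle g,\pi_0\rangle\le1$ by \eqref{marg}. The functions $c-\phi_n\oplus\psi_n\ge0$ have $\pi$-integral $\frac13+2^{-n}$, so $(\phi_n\oplus\psi_n)$ is bounded in $L^1(\pi)$. It therefore has a weak-star cluster point, which lies in $E^{**}$, is at most $c$, and attains the value $1$. So dual optimizers exist and the optimal value is $1$.

Let $\hh$ be any dual optimizer and put $\lambda=c-\hh\ge0$. By \eqref{marg} and (ii),
\begin{equation}\label{lam}
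\langle\lambda,\pi_0\rangle=\langle\lambda,\pi_1\rangle=0,\qquad\langle\lambda,\pi_\tau\rangle=1 .
\end{equation}
We claim that $\langle\lambda,\I_{\Gamma_k}\rangle=0$ for every $k\in\Z$. For a Borel set $B$ write $\pi_k^B=(\id,T^k)_\#(\mu|_B)$. By \eqref{lam} and positivity, $\lambda$ vanishes on all the measures $\pi_0^B$ and $\pi_1^B$. It remains to consider $\pi_\tau|_{\Gamma_k}=\pi_k^B$, where now $B=\{\tau=k\}$. With the summation convention of \eqref{rho}, let
\[
\sigma=\pi_0^B+\sum_{i=0}^{k-1}\big(\pi_1^{T^iB}-\pi_0^{T^iB}\big)\in L^\infty(\pi).
\]
The first marginal of $\sigma$ is $\mu|_B$, and the second telescopes to $\mu|_{T^kB}$. These are the marginals of $\pi_k^B$. The costs agree as well:
\[
\langle c,\sigma\rangle=\mu(B)+\sum_{i=0}^{k-1}\int_{T^iB}f\,d\mu=\int_Bh(x,T^kx)\,dx=\langle c,\pi_k^B\rangle .
\]
By \eqref{marg} we get $\langle\lambda,\pi_k^B\rangle=\langle\lambda,\sigma\rangle=0$, which proves the claim.

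The countably many sets $\Gamma_k$ carry $\pi$, and $0\le\lambda^r\le\lambda$. Hence $\lambda^r=0$. In other words $\hh^r=c=h$, $\pi$-a.s., and $\hh^s=-\lambda$. By \eqref{lam} the norm of $\hh^s$ is $\langle\lambda,\pi\rangle=\frac13$, and the cases $k=0,1$ of the claim give the last assertion.
\end{proof}

The equality in \eqref{key} shows how the singular part forms. Along $\Gamma_\tau$, the function $\phi_n\oplus\psi_n$ is almost everywhere within $2^{1-n}$ of $1+M_n$. It is thus close to $2$ where the walk has stopped. Its mean is held near $1$ by large negative values on the shrinking set where the walk is still running.

\section{A gap for the relaxed dual problem}\label{s4}

Following \cite{BLSa,BLS}, let $\Drel$ be the supremum of $\int\phi\,d\mu+\int\psi\,d\nu$ over the integrable Borel functions such that $\phi\oplus\psi\le c$ holds $\gamma$-a.s.\ for every plan $\gamma$ of finite cost. Clearly $D\le\Drel\le P$. The relaxed primal value $\Prel$ is the limit, as $\eps\to0$, of the infimum of $\langle c,\sigma\rangle$ over the measures $\sigma\ge0$ of mass at least $1-\eps$ whose marginals are dominated by $\mu$ and $\nu$. It is shown in \cite{BLSa} that $\Prel=D$ always holds. The second result of \cite{BLS} is that $P=\Drel$ may fail. It rests on the following family of maps.

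\begin{proposition}\label{maps}
For every irrational $\alpha\in(0,1)$ there are exchanges $V_0=\id$, $V_1=T$, $V_2,V_3,\dots$ with $h\ge0$ on their graphs, and step functions $w_2,w_3,\dots$, such that the following holds for $n\ge2$.
\begin{enumerate}
\item $w_n$ is a $\frac1n$-potential for $V_j$ if $j<n$, while $w_n\circ V_j=w_n$ if $j\ge n$.
\item There is a Borel set $B_n$ of measure $\eta_n=2^{-n-1}$ such that
\[
\int\big|h(x,V_nx)-\eta_n^{-1}\I_{B_n}(x)\big|\,dx<\eta_n .
\]
\item $|V_nx-x|<2^{-n}$ for all $x$.
\end{enumerate}
\end{proposition}

This contains \cite[Proposition 4.1]{BLS}. Indeed, $\int h(x,V_nx)\,dx=1$ by Lemma \ref{pot}, and in the notation used there one may take $(\phi_n,\psi_n)=(1-w_n,w_n)$ and $g_n=(\eta_n^{-1}-1)\I_{B_n}$ for $n\ge2$, with $g_1=2\cdot\I_{[0,1/3)}$. Before constructing the maps we show that they produce the gap.

\begin{proposition}\label{gap}
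Let $J$ be any infinite set of non-negative integers containing $0$ and $1$. Let $c=h_+$ on the graphs of the $V_j$, $j\in J$, and $c=\infty$ elsewhere. Then
\[
P=1,\qquad\Prel=D=\Drel=0 .
\]
\end{proposition}

\begin{proof}
Let $\gamma$ be a plan of finite cost; $\pi_0$ is one such plan. Let $G_n$ be the union of the graphs of the $V_j$ with $j\in J$ and $j<n$. These sets increase to a set which carries $\gamma$. The function $w_n(y)-w_n(x)$ has $\gamma$-integral zero, because the two marginals of $\gamma$ agree. By Proposition \ref{maps}(i) it vanishes $\gamma$-a.s.\ outside $G_n$, and on $G_n$ it is within $\frac1n$ of $\rho=c-1$. Hence
\[
\Big|\int_{G_n}c\,d\gamma-\gamma(G_n)\Big|\le\frac1n .
\]
By monotone convergence $\langle c,\gamma\rangle=1$. Thus $P=1$.

For $n\in J$, $n\ge2$, let $Z_n=\{x:c(x,V_nx)=0\}$. As $h(x,V_nx)$ is an integer, Proposition \ref{maps}(ii) gives $\mu(Z_n)\ge1-2\eta_n$. Moving $Z_n$ by $V_n$ costs nothing, so $\Prel=0$.

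Finally, let $(\phi,\psi)$ be admissible for $\Drel$. The plan $(\id,V_n)_\#\mu$ has finite cost, so $\phi+\psi\circ V_n\le0$ a.e.\ on $Z_n$. Therefore
\[
\int_{Z_n}\phi\,d\mu+\int_{V_n(Z_n)}\psi\,d\nu\le0 .
\]
Letting $n\to\infty$ in $J$ and using integrability, we get $\int\phi\,d\mu+\int\psi\,d\nu\le0$. Hence $0\le D\le\Drel\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{maps}]
Let $n\ge2$ and suppose that the maps and functions with smaller index have been chosen. By Lemma \ref{pot}, choose a $\frac1n$-potential $w_n$ for $V_0,\dots,V_{n-1}$. Let $\cQ$ be a partition into intervals shorter than $2^{-n}$ on which $w_2,\dots,w_n$ are constant. Apply Lemma \ref{walk} to $\cQ$ and $A=\{-1,\eta_n^{-1}-1\}$.

The functions $h(x,S_mx)=1+M_m(x)$ take values in $[0,\eta_n^{-1}]$ and have integral $1$. They converge almost everywhere, hence in $L^1(\mu)$, to a function of the form $\eta_n^{-1}\I_{B_n}$. In particular $\mu(B_n)=\eta_n$, and $V_n=S_m$ satisfies (ii) for $m$ large. Since $V_n$ preserves the intervals of $\cQ$, it satisfies (iii) and leaves $w_2,\dots,w_n$ invariant. Once all the maps have been chosen, this gives (i).
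\end{proof}

\begin{thebibliography}{BLS12b}

\bibitem[ALV]{ALV} J.~Aaronson, M.~Lema\'nczyk and D.~Voln\'y. A salad of cocycles. arXiv:math/0408166.

\bibitem[AP03]{AP} L.~Ambrosio and A.~Pratelli. Existence and stability results in the $L^1$ theory of optimal transportation. In \emph{Optimal Transportation and Applications}, Lecture Notes in Math.\ 1813, pages 123--160. Springer, 2003.

\bibitem[BLS12a]{BLSa} M.~Beiglb\"ock, C.~L\'eonard and W.~Schachermayer. A general duality theorem for the Monge--Kantorovich transport problem. \emph{Studia Math.}, 209:151--167, 2012. arXiv:0911.4347.

\bibitem[BLS12b]{BLSb} M.~Beiglb\"ock, C.~L\'eonard and W.~Schachermayer. A generalized dual maximizer for the Monge--Kantorovich transport problem. \emph{ESAIM Probab.\ Stat.}, 16:306--323, 2012. Numbering as in arXiv:1009.1118.

\bibitem[BLS14]{BLS} M.~Beiglb\"ock, C.~L\'eonard and W.~Schachermayer. On the duality theory for the Monge--Kantorovich transport problem. In Y.~Ollivier, H.~Pajot and C.~Villani, editors, \emph{Optimal Transportation: Theory and Applications}, chapter 9. Cambridge University Press, 2014. Numbering as in arXiv:0911.4475.

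\bibitem[BS11]{BS} M.~Beiglb\"ock and W.~Schachermayer. Duality for Borel measurable cost functions. \emph{Trans.\ Amer.\ Math.\ Soc.}, 363:4203--4224, 2011.

\bibitem[CK76]{CK} J.-P.~Conze and M.~Keane. Ergodicit\'e d'un flot cylindrique. \emph{Publ.\ S\'em.\ Math.\ Inform.\ Rennes}, fasc.~2, exp.~5, 1--7, 1976.

\bibitem[Kel84]{Kel} H.~G.~Kellerer. Duality theorems for marginal problems. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, 67:399--432, 1984.

\bibitem[YH52]{YH} K.~Yosida and E.~Hewitt. Finitely additive measures. \emph{Trans.\ Amer.\ Math.\ Soc.}, 72:46--66, 1952.

\end{thebibliography}

\end{document}
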